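# Random embeddings beyond Gaussian matrices: the limiting search radius for functions with intrinsic dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function with intrinsic dimension $d_i$ can be optimised through a random embedding $y\mapsto Ry$ of $\mathbb R^d$, provided that the search region is large enough. For Gaussian $R$, Sanyang and Kabán bounded the required radius, and Cartis and Otemissov found its exact chi-squared law. We remove the Gaussian assumption in the limit $d\to\infty$. The matrix may have i.i.d. isotropic log-concave columns, or i.i.d. entries from a fixed law with mean zero and variance one. We show that the radius which serves all optimisers of a given length has the same limiting behaviour as in the Gaussian case. So does the radius for one fixed optimiser, where for i.i.d. entries we also assume $\mathbb E R_{11}^2\ln(1+|R_{11}|)<\infty$. The results cover every $d\ge d_i$, including $d=d_i$, and are uniform in the ambient dimension and the intrinsic subspace.

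**Keywords:** Random embedding, Intrinsic dimension, Universality, Smallest singular value.

## 1 Introduction

Many objective functions have a large number of inputs but depend on only a few linear combinations of them. Wang et al. [22] showed that such a function can be optimised without finding these combinations. One draws a random $D\times d$ matrix $R$ and optimises $y\mapsto f(Ry)$ over a bounded region. The question is how large that region must be.

**Definition.** A function $f:\mathbb R^D\to\mathbb R$ has **intrinsic dimension** $d_i$ if its value depends only on the orthogonal projection of its argument onto a $d_i$-dimensional subspace $\Upsilon$.

Let the columns of $\Phi$ be an orthonormal basis of $\Upsilon$. For $d\ge d_i\ge1$ put
$$B=\Phi^TR,\qquad \nu=d-d_i+1 .$$
If $B$ has rank $d_i$ and $x\in\Upsilon$, let $y^*(x)$ be the shortest solution of $By=\Phi^Tx$. Then $f(Ry^*(x))=f(x)$. We fix an optimiser $x^*\in\Upsilon\setminus\{0\}$ and write
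$$y^*=y^*(x^*),\qquad \Gamma=\sup_{x\in\Upsilon\setminus\{0\}}\frac{\|y^*(x)\|}{\|x\|}=\frac1{s_{\min}(B)} .$$
If the rank is smaller, we set $\|y^*\|=\Gamma=\infty$. When $x^*$ is the only point of $\Upsilon$ with value $f(x^*)$, the length $\|y^*\|$ is exactly the search radius that a full-rank embedding needs.

The analysis of the REMEDA algorithm by Sanyang and Kabán rests on the following bound.

**Theorem 1 ([15, Theorem 2]).** *Let $R$ have independent standard Gaussian entries, let $\epsilon\in(0,1)$, and suppose $\sqrt d>\sqrt{d_i}+\sqrt{2\ln(1/\epsilon)}$. With probability at least $1-\epsilon$,*
$$\|y^*\|\le\frac{\|x^*\|}{\sqrt d-\sqrt{d_i}-\sqrt{2\ln(1/\epsilon)}} .$$

Cartis and Otemissov later found the exact law.

**Theorem 2 ([4, Theorem 3.7]).** *If $R$ has independent standard Gaussian entries and $d\ge d_i$, then $\|x^*\|^2/\|y^*\|^2\sim\chi^2_\nu$.*

Both proofs use rotation invariance, which makes $B$ Gaussian whatever $\Upsilon$ is. For other embeddings, even random signs, the entries of $B$ are in general dependent. Moreover, in the most economical regime, with $d$ close to $d_i$, the matrix $B$ is nearly singular.

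In the next section we show that the sharp conclusion nevertheless holds for two large classes of embeddings as $d\to\infty$. As in Theorems 1 and 2, $f$ may be evaluated anywhere in $\mathbb R^D$: we do not require $Ry^*$ to satisfy constraints.

## 2 Random embedding with non-Gaussian matrices

We consider two classes.

- **(A)** The entries of $R$ are i.i.d., from a fixed law with mean $0$ and variance $1$.
- **(B)** The columns of $R$ are i.i.d., from any log-concave density on $\mathbb R^D$ that is isotropic, meaning that it has mean $0$ and covariance $I$.

We say that **(L)** holds in case (B), and also in case (A) when $\mathbb E R_{11}^2\ln(1+|R_{11}|)<\infty$.

**Theorem 3.** *Assume (A) or (B). Let $d\to\infty$, while $D$, $d_i\le d$, $\Upsilon$, $x^*$ and, in case (B), the density vary arbitrarily. Then $B$ has rank $d_i$ with probability tending to one, and the following hold.*

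*(i) Assume (L). If $\nu$ is constant, then $\|x^*\|^2/\|y^*\|^2\to\chi^2_\nu$ in distribution. If $\nu\to\infty$, then $\sqrt\nu\,\|y^*\|/\|x^*\|\to1$ in probability.*

*(ii) If $\nu\to\infty$, then $(\sqrt d-\sqrt{d_i})\,\Gamma\to1$ in probability. If $\nu$ is constant, then $\Gamma/\sqrt d$ converges in distribution to a limit that depends only on $\nu$. For $d=d_i$ and $t>0$,*
$$\Pr(\Gamma\le t\sqrt d)\to\exp\Big(-\frac1t-\frac1{2t^2}\Big).$$

Let $\chi_{\nu,\epsilon}$ be the square root of the $\epsilon$-quantile of $\chi^2_\nu$.

**Corollary 1.** *Assume (A) or (B), and let $\epsilon,\delta\in(0,1)$. There is a $d_0$, depending only on $\epsilon$, $\delta$ and, in case (A), the entry law, with the following properties.*

*(i) Under (L), if $d\ge\max(d_i,d_0)$, then with probability at least $1-\epsilon$,*
$$\|y^*\|\le(1+\delta)\,\|x^*\|/\chi_{\nu,\epsilon}.$$
*With $1-\delta$ in place of $1+\delta$, the probability is less than $1-\epsilon$.*

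*(ii) If $d\ge d_i+d_0$, then $\Gamma\le(1+\delta)/(\sqrt d-\sqrt{d_i})$ with probability at least $1-\epsilon$.*

The main difficulty is the case $d_i/d\to1$. There we project out the columns of $B$ one at a time, which lowers $d$ and $d_i$ together. Two martingale arguments show that the suitably scaled radius hardly changes. We stop at a matrix that is either nearly Gaussian or far from square.

Write $k=d_i$ and $M=BB^T$, and let $b_1,\dots,b_d$ be the columns of $B$. With $u=\Phi^Tx^*/\|x^*\|$,
$$\|y^*\|^2/\|x^*\|^2=u^TM^{-1}u,\qquad \Gamma^2=\|M^{-1}\| .$$
Matrix norms are operator norms unless marked otherwise. The constants $c,C>0$ depend only on the entry law in case (A), and are absolute in case (B).

### 2.1 Quadratic forms

We use two published inequalities.

- A convex 1-Lipschitz function $F$ of independent variables in $[-t,t]$ satisfies $\Pr(|F-\operatorname{med}F|>s)\le4e^{-s^2/(16t^2)}$ [17].
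- An isotropic log-concave vector in $\mathbb R^n$ satisfies the Poincaré inequality $\operatorname{Var}F\le C\ln(2n)\,\mathbb E\|\nabla F\|^2$ [9]. Hence $\Pr(|F-\mathbb EF|>s)\le Ce^{-cs/\sqrt{\ln 2n}}$ for 1-Lipschitz $F$ [8].

Recall that an orthogonal projection of an isotropic log-concave vector is isotropic and log-concave on its range.

**Lemma 1.** *Let $r$ be a column of $R$ or of $B$. Let $0\preceq A\preceq I$ and a unit vector $v$ be deterministic, and put $\xi=v^Tr$. Then*
$$\Pr\big(r^TAr<\tfrac14\operatorname{tr}A\big)\le\rho(\operatorname{tr}A),\qquad \rho(t)=Ce^{-ct^{1/3}}. \tag{1}$$
*If $n\ge\operatorname{tr}A$ is a positive integer and $W=(r^TAr-\operatorname{tr}A)/n$, then*
$$\mathbb E\big[(1+\xi^2)\min(1,|W|+\xi^2/n)\big]\le\omega(n). \tag{2}$$
*Here $\omega$ depends only on the entry law in case (A), is universal in case (B), and tends to zero. Under (L), $\sum_n\omega(n)/n<\infty$.*

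In particular, the variables $\xi^2$ are uniformly integrable.

*Proof.* Replacing $A,v$ by $\Phi A\Phi^T,\Phi v$, we may assume that $r$ is a column of $R$.

*Case (A).* Choose $t$ so that $\sigma^2=\operatorname{Var}(r_1\mid |r_1|\le t)$ satisfies $\sigma^2\Pr(|r_1|\le t)\ge3/4$. Condition on the set $J=\{a:|r_a|\le t\}$ and on the entries outside it. The conditional mean of $r^TAr$ is at least $\sigma^2\sum_{a\in J}A_{aa}$. By Chernoff's bound, this is at least $\frac12\operatorname{tr}A$ except with probability $e^{-c\operatorname{tr}A}$. The convex concentration inequality then shows that $\|A^{1/2}r\|$ has conditional median at least $(\frac12\operatorname{tr}A)^{1/2}-C$, and gives (1).

For (2), take $t=n^{1/8}$ and $\tau=\mathbb E[r_1^2;|r_1|>t]$. Write $r=r'+r''$, where $r'_a$ is $r_a1_{\{|r_a|\le t\}}$ minus its mean. Then $|r'_a|\le2t$ and $\mathbb E(r''_a)^2\le\tau$. Split $\xi=\xi'+\xi''$ accordingly, and put
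$$Y'=r'^TA(r+r'')/n,\qquad Y''=r''^TAr''/n .$$
We have $\mathbb EY''\le\tau$ and $|W|\le|Y'-\mathbb EY'|+Y''+\tau$. Expanding in the independent coordinates, and using $\|A\|_F^2\le n$, gives
$$\operatorname{Var}Y'\le \frac{Ct^2}n,\qquad \mathbb E\xi'^4+\mathbb E\xi'^2\xi^2\le Ct^2,\qquad \mathbb E\xi'^2Y''\le\tau+\frac{Ct^2}n .$$
The integrand in (2) is at most $2\xi''^2+(1+2\xi'^2)(|W|+\xi^2/n)$. By Cauchy–Schwarz we may therefore take $\omega(n)=C(\tau+n^{-1/4})$. Summability under (L) follows from $\sum_{n<|r_1|^8}1/n\le1+8\ln(1+|r_1|)$.

*Case (B).* For (1) we may assume $n=\lfloor\operatorname{tr}A\rfloor\ge1$. The matrix $nA/\operatorname{tr}A$ is a convex combination of orthogonal projections $P$ of rank $n$. If $r^TAr<\frac14\operatorname{tr}A$, the projections with $\|Pr\|^2<n/2$ carry at least half of the weight. By Markov's inequality, this has probability at most
$$2\sup_P\Pr(\|Pr\|^2<n/2)\le Ce^{-c\sqrt{n/\ln 2n}} .$$

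In (2), $A$ is a convex combination of projections of rank at most $n$. The Poincaré inequality on their ranges gives $\mathbb EW^2\le C\ln(2n)/n$, and in dimension one it gives $\mathbb E\xi^4\le C$. So we may take $\omega(n)=Cn^{-1/4}$. □

### 2.2 Matrices far from square

The next lemma uses known methods: the barrier argument of [16], as refined in [5], and the resolvent computation of [12]. We include the proof for completeness.

**Lemma 2.** *Let $d\to\infty$ and $k/d\to\gamma\in[0,1)$. Then, in probability, $\lambda_{\min}(M)/d\to(1-\sqrt\gamma)^2$, and $\nu\,u^TM^{-1}u\to1$ for any deterministic unit vectors $u$.*

*Proof.* Fix $\varphi>0$ and a small $\alpha>0$. We add the matrices $b_jb_j^T$ one at a time. We keep a barrier $\ell$ below the spectrum of the partial sum $S$, in such a way that the trace of $G=(S-\ell I)^{-1}$ never increases. Initially $\ell=-k/\varphi$, so $\operatorname{tr}G=\varphi$.

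Before each step, if $\|G\|>\alpha^2$, lower $\ell$ by $\alpha^{-2}$. This makes $\|G\|\le\alpha^2$ and reduces the trace by at least $\alpha^2/2$. It therefore happens at most $2\varphi/\alpha^2$ times.

Then add the next term $bb^T$ and raise $\ell$ by
$$\Delta=\min\Big(\frac1\alpha,\ \frac{(1-\alpha)^2}{1+b^TGb}\cdot\frac{b^TG^2b}{\operatorname{tr}G^2}\Big).$$
The matrix $G'=(G^{-1}-\Delta I)^{-1}$ commutes with $G$, and $G\preceq G'\preceq G/(1-\alpha)$. Hence
$$\operatorname{tr}G'-\operatorname{tr}G\le\frac{\Delta\operatorname{tr}G^2}{1-\alpha}\le\frac{b^TG'^2b}{1+b^TG'b}.$$
By the Sherman–Morrison formula, the step does not increase the trace.

Given the past, $b^TG^2b/\operatorname{tr}G^2$ is uniformly integrable with mean one. By (2) with $A=G/\alpha^2$ and $n=\lceil\varphi/\alpha^2\rceil$, the difference $b^TGb-\operatorname{tr}G$ tends to zero in probability as $\alpha\to0$, uniformly. So $\Delta$ has conditional mean at least $1/(1+\varphi)-o(1)$ as $\alpha\to0$. The law of large numbers for bounded martingale differences now gives
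$$\lambda_{\min}(M)/d\ge\frac1{1+\varphi}-\frac\gamma\varphi-o_P(1).$$
The supremum of the main term over $\varphi$ is $(1-\sqrt\gamma)^2$.

Next fix $z>0$. Put $G=(M/d+zI)^{-1}$, and let $G_j$ be the same matrix with $b_j$ omitted. We have
$$0\le u^T(G_j-G)u\le\min\big(1/z,\ (u^TG_jb_j)^2/d\big).$$
By the Efron–Stein inequality and (2), $\operatorname{Var}(u^TGu)\to0$ uniformly in $u$. Hence $\operatorname{tr}G/d$ concentrates at its mean $g$, and (2) gives $b_j^TG_jb_j/d-g\to0$ in probability. Take expectations in
$$1=z\,u^TGu+\frac1d\sum_j\frac{(u^TG_jb_j)(b_j^Tu)}{1+b_j^TG_jb_j/d}.$$
The numerators are uniformly integrable, so $(z+\frac1{1+g})\,\mathbb E\,u^TGu\to1$ uniformly in $u$. Summing over a basis shows that $g$ tends to the unique nonnegative root $g_z$ of $zg+g/(1+g)=\gamma$.

Thus $u^TGu$ and $\operatorname{tr}G/k$ both tend to $(z+\frac1{1+g_z})^{-1}$. This is the Stieltjes transform at $-z$ of the Marchenko–Pastur law of ratio $\gamma$, a point mass at $1$ if $\gamma=0$. Its support begins at $(1-\sqrt\gamma)^2$, which gives the matching upper bound on $\lambda_{\min}$.

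Since $\lambda_{\min}(M)/d$ stays away from zero, we may let $z\to0$. This gives $d\,u^TM^{-1}u\to1/(1-\gamma)$, and $\nu/d\to1-\gamma$. □

### 2.3 Projecting out columns

For $1\le i\le k$, put
$$m_i=i+\nu-1,\qquad V_i=\{b_j:j>m_i\}^\perp\subseteq\mathbb R^k .$$
Thus $V_k=\mathbb R^k$ and $V_{i-1}=V_i\cap b_{m_i}^\perp$. Let $P_i$ be the orthogonal projection onto $V_i$, and let $B_i=P_i(b_1,\dots,b_{m_i})$.

Let $\mathcal D_i$ be the event $\dim V_i=i$. Then $\mathcal D_{i-1}\subseteq\mathcal D_i$, and (1) gives
$$\Pr(\mathcal D_n^c)\le\sum_{i>n}\rho(i). \tag{3}$$
On $\mathcal D_i$, given the removed columns, $B_i$ is an instance of the original problem. It has subspace $\Phi V_i$, intrinsic dimension $i$ and the same $\nu$.

**Lemma 3.** *Let $u$ be a deterministic unit vector, and put $p_i=\|P_iu\|^2$.*

*(a) For positive integers $q$ and $n\le k$, we have $\mathbb E[p_n^q;\mathcal D_n]\le C_{n,q}\,k^{1/2-q}$.*

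*(b) Under (L), $\max_{n\le i\le k}|kp_i/i-1|\to0$ in probability as $n\to\infty$, uniformly in all other parameters.*

*Proof.* Condition on the columns $b_j$ with $j>m_i$, and suppose that $\mathcal D_i$ holds. Write $\mathbb E_i$ for the conditional expectation. Let $b=b_{m_i}$, and let $v\in V_i$ be a unit vector of which $P_iu$ is a multiple. Then
$$p_{i-1}=p_i(1-c_i),\qquad c_i=\frac{(v^Tb)^2}{\|P_ib\|^2}\in[0,1],$$
with $0/0=0$.

Apply Lemma 1 with $A=P_i$ and $n=i$, so that $ic_i=\xi^2/(1+W)$. When $1+W\ge1/4$,
$$|ic_i-\xi^2|\le4\xi^2\min(1,|W|),\qquad ic_i^2\le16\,\xi^2\min(1,\xi^2/i).$$
The complementary event has probability at most $\rho(i)$. On it we use $c_i\le1$ and $|W|\ge3/4$. Since $\mathbb E_i\xi^2=1$,
$$|\mathbb E_ic_i-1/i|+\mathbb E_ic_i^2\le2\rho(i)+20\,\omega(i)/i. \tag{4}$$

For (a), use $(1-c)^q\le1-qc+q^2c^2$. By (4), $\mathbb E_i(1-c_i)^q\le1-(q-\frac12)/i$ for all $i$ above a threshold depending on $q$. Multiply these bounds, and bound the remaining factors by one.

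For (b), set $c_i=1/i$ outside $\mathcal D_i$. Under (L), the right side of (4) is summable. Hence $\sum_{i>n}c_i^2\to0$ in probability. By Doob's inequality, the sums $\sum_{l=i+1}^k(c_l-1/l)$ also tend to zero in probability, uniformly over $i\ge n$. On $\mathcal D_n$ we have $p_i=\prod_{l>i}(1-c_l)$, so taking logarithms and using (3) proves the claim. □

**Lemma 4.** *Fix $\nu$, and fix $n$ so large that the right side of (3) is below $1/2$. On $\mathcal D_n$, write $B_n$ in an orthonormal basis of $V_n$ determined by the removed columns. As $k\to\infty$, its law given $\mathcal D_n$ converges to that of an $n\times m_n$ standard Gaussian matrix.*

*Proof.* Given the removed columns, the columns of $B_n$ are i.i.d. and isotropic in $V_n$. It suffices to show that the conditional law of one of them converges in probability to the standard Gaussian law.

In case (A), let $\phi_a$ be the rows of $\Phi$, so that a column has the form $\sum_ar_aP_n\phi_a$. Since $\sum_a\|\phi_a\|^4\le k$, Lemma 3(a) gives
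$$\mathbb E\Big[\sum_a\|P_n\phi_a\|^4;\mathcal D_n\Big]\le C_{n,2}\,k^{-1/2}.$$
So $\max_a\|P_n\phi_a\|\to0$ in probability, and Lindeberg's theorem applies.

In case (B), let $\psi(z)=\ln\mathbb Ee^{z^Tb}$ for a column $b$ of $B$. Its cumulant tensors are $K_q=\nabla^q\psi(0)$. Tensor norms below are Euclidean. For a symmetric tensor $S$ of order $l$, with slices $S_a$, define the Appell polynomial
$$F_S(x)=\big\langle S,\nabla_z^l\,e^{z^Tx-\psi(z)}\big\rangle\big|_{z=0}.$$
For $l\ge1$, differentiation gives
$$\mathbb EF_S(b)=0,\qquad \partial_aF_S=lF_{S_a},\qquad \mathbb E[(e_a^Tb)F_S(b)]=\langle(K_{l+1})_a,S\rangle .$$
Applying the Poincaré inequality $l$ times yields $\mathbb EF_S(b)^2\le(l!)^2(C\ln2k)^l\|S\|^2$. Take $S=(K_{l+1})_a$, use Cauchy–Schwarz, and sum over $a$. This gives
$$\|K_q\|^2\le C_q\,k(\ln 2k)^{q-1}.$$

The conditional cumulant tensor of $P_nb$ is $P_n^{\otimes q}K_q$. Let $\bar P=\mathbb E[P_n^{\otimes q};\mathcal D_n]$, and let primes denote an independent copy. On $\mathcal D_n'$, the trace $\operatorname{tr}P_nP_n'$ is a sum of $n$ terms $\|P_nw\|^2$, with unit vectors $w$ independent of $P_n$. By Lemma 3(a),
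$$\|\bar P\|_F^2=\mathbb E\big[(\operatorname{tr}P_nP'_n)^q;\mathcal D_n\cap\mathcal D_n'\big]\le n^qC_{n,q}\,k^{1/2-q}.$$
Therefore
$$\mathbb E\big[\|P_n^{\otimes q}K_q\|^2;\mathcal D_n\big]\le\|\bar P\|_F\|K_q\|^2=O\big(k^{5/4-q/2}(\ln2k)^{q-1}\big).$$
This tends to zero for every $q\ge3$, and the method of moments completes the proof. □

### 2.4 Comparing the projected and original problems

The operator $M_i=B_iB_i^T$ on $V_i$ is the compression of $M$ to $V_i$. Inverses of operators on $V_i$ are taken in $V_i$ and extended by zero.

Fix $i$, write $m=m_i$, and let $0<\eta\le\nu$. For $j\le m$ put
$$H=\eta(B_i^TB_i+\eta I)^{-1},\qquad T_i=\operatorname{tr}\eta(M_i+\eta I)^{-1},$$
$$A_j=\eta(M_i-P_ib_jb_j^TP_i+\eta I)^{-1}.$$
The matrix $A_j$ is independent of $b_j$. It satisfies $0\preceq A_j\preceq I$ and $T_i\le\operatorname{tr}A_j\le T_i+1$. Since $H=I-B_i^T(M_i+\eta I)^{-1}B_i$,
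$$H_{jj}=\frac{\eta}{\eta+b_j^TA_jb_j},\qquad \operatorname{tr}H=T_i+m-\dim V_i\le T_i+\nu. \tag{5}$$
Let $\Xi=\frac1m\sum_jb_j^TA_jb_j/\operatorname{tr}A_j$, which has mean one. The denominators in (5) have average at most $(1+\Xi)(T_i+\nu)$. Jensen's inequality therefore gives
$$(T_i+\nu)^2(1+\Xi)\ge m\eta. \tag{6}$$

Throughout the rest of this section, $L$ is a large integer.

**Lemma 5.** *Take $\eta=\nu$, and put $\varepsilon_i=5(\nu/i)^{1/4}$. With probability tending to one as $L\to\infty$, uniformly in all other parameters, $\max_jH_{jj}\le\varepsilon_i$ at every level $L\nu\le i\le k$.*

*Proof.* Put $x=i/\nu$. Except with probability $8/\sqrt x$, we have $1+\Xi\le\sqrt x/4$. Then (6) gives $T_i\ge\nu x^{1/4}$. Apply this at the levels $i=2^lL\nu$, $l\ge0$, with total failure probability $O(L^{-1/2})$.

By eigenvalue interlacing, $T_i$ is nondecreasing in $i$. So at all levels $i\ge L\nu$,
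$$T_i\ge t_i:=\nu\Big(\frac i{2\nu}\Big)^{1/4}\ge(i/2)^{1/4}.$$
By (1), the probability that some pair $i,j$ has $\operatorname{tr}A_j\ge t_i$ and $b_j^TA_jb_j<t_i/4$ is at most $\sum_{i\ge L}2i\,\rho((i/2)^{1/4})$, which tends to zero. Otherwise (5) gives $H_{jj}\le4\nu/t_i\le\varepsilon_i$. □

When $M$ is invertible, put $N_i=M_i^{-1}$. We use the Euclidean norm $|X|=(\|X\|_F^2+(\operatorname{tr}X)^2)^{1/2}$ on square matrices.

**Lemma 6.** *Let $n=L\nu\le k$ and $\zeta>0$. Let $U$ be a matrix with $k$ rows that is a function of $M$, and put $X_i=U^TN_iU/m_i$. Let $\mathcal E$ be the event that $M$ is invertible and*
$$\|P_iU\|^2\le\zeta\nu m_i\quad\text{for all }n\le i\le k .$$
*For every $\delta>0$,*
$$\Pr\big(\mathcal E\cap\{|X_n-X_k|>\delta(\operatorname{tr}X_k+\zeta)\}\big)\to0$$
*as $L\to\infty$, uniformly in all other parameters.*

*Proof.* Condition on the multiset of columns, and suppose that $M$ is invertible. This fixes $U$ and $S=\operatorname{tr}X_k+\zeta$. The order of the columns is uniformly random, and we reveal them from last to first. Let $\mathcal F_i$ record the columns with index above $m_i$.

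At level $i$ write $m=m_i$, and put
$$\beta=U^TN_ib_m,\qquad h=1-b_m^TN_ib_m\in[0,1].$$
Since $\sum_{j\le m}N_ib_jb_j^TN_i=N_i$, we have $\mathbb E[\beta\beta^T\mid\mathcal F_i]=X_i$.

Imposing the further constraint $b_m^Tv=0$ in the formula $w^TN_iw=\max_{v\in V_i}(2w^Tv-v^TMv)$ gives
$$N_{i-1}=N_i-\frac{N_ib_mb_m^TN_i}{1-h}.$$
If $h=1$, then $N_ib_m=0$ and the fraction is read as zero. Consequently
$$X_{i-1}-X_i=\frac{X_i-\beta\beta^T}{m-1}-\frac{h\,\beta\beta^T}{(1-h)(m-1)}. \tag{7}$$
Thus $\operatorname{tr}X_i$ is a nonnegative supermartingale as $i$ decreases. In particular $\mathbb E\|\beta\|^2\le S$, and $\max_i\operatorname{tr}X_i\le L^{1/8}S$ except with probability $L^{-1/8}$.

Take $\eta=\nu$, and let $\mathcal G_i\in\mathcal F_i$ be the event
$$\max_jH_{jj}\le\varepsilon_i,\qquad \operatorname{tr}X_i\le L^{1/8}S,\qquad \|P_iU\|^2\le\zeta\nu m .$$
On $\mathcal G_i$ we have $h\le H_{mm}\le\varepsilon_i\le1/2$ for large $L$. For any $y\in\mathbb R^m$, Cauchy–Schwarz gives
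$$y_m^2\le H_{mm}\,y^TH^{-1}y=H_{mm}\big(\|y\|^2+\|B_iy\|^2/\nu\big).$$
Take $y=B_i^TN_iUw$ with $\|w\|=1$. Then $y_m=\beta^Tw$, $\|y\|^2=m\,w^TX_iw$ and $B_iy=P_iUw$. Hence, on $\mathcal G_i$,
$$\|\beta\|^2\le2\varepsilon_i\,mL^{1/8}S .$$

Multiply (7) by the indicator of $\mathcal G_i$ and sum over $n<i\le k$. Note that $\sum_{i>n}\varepsilon_i/i\le CL^{-1/4}$. The first terms are martingale differences, so their sum has mean square norm at most
$$\sum_i\frac{2\,\mathbb E[\|\beta\|^4;\mathcal G_i]}{(m_i-1)^2}\le CL^{-1/8}S^2 .$$
The sum of the second terms has mean norm at most $CL^{-1/4}S$.

Apply Markov's inequality and remove the conditioning. By Lemma 5 and the supermartingale bound, the probability that $\mathcal E$ holds but some $\mathcal G_i$ fails tends to zero. This proves the lemma. □

The last lemma is needed only to show that the bound on $\Gamma$ is attained.

**Lemma 7.** *If $\nu\to\infty$ and $\nu/d\to0$, then $\lambda_{\min}(M)\le(1+o_P(1))\,\nu^2/(4d)$.*

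*Proof.* Work at level $i=k$, and write $T(\eta)$ for $T_k$. Fix $t>0$, put $\eta_l=4^lt\nu^2/d$, and let $l_1\to\infty$ be the last index with $\eta_{l_1}\le\nu$.

By (6), $T(\eta_l)\ge2^{l/2}\nu$ except with probability $8/(t2^l)$. Also $T(\eta)/\eta$ is decreasing. Fix $l_0$ and put $\theta=4^{-l_0}$. Then, except with probability $16/(t2^{l_0})$,
$$T(\eta_l)\ge\theta2^{l/2}\nu\quad\text{for all }0\le l\le l_1. \tag{8}$$

Call $j$ *$l$-bad* if, at $\eta=\eta_l$, we have $\operatorname{tr}A_j\ge\theta2^{l/2}\nu$ and $b_j^TA_jb_j<\frac14\operatorname{tr}A_j$. Assume (8), with $\nu$ large. Then $H_{jj}(\eta_l)\le\eta_l$ if $j$ is not $l$-bad, by (5). The same bound holds for every $j$ at $l=l_1$, because $\eta_{l_1}\ge1$.

Since $H_{jj}$ increases with $\eta$, the $0$-bad indices contribute to $\operatorname{tr}H(\eta_0)$ at most
$$\sum_{l=1}^{l_1}\eta_l\,\#\{j: j\text{ is }(l-1)\text{-bad}\}.$$
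By (1), this has mean at most $\sum_{l\ge1}4^lt\nu^2\rho(\theta2^{(l-1)/2}\nu)\to0$.

Write $T=T(\eta_0)$. For the other indices, $H_{jj}T/\eta_0$ is at most $4$, and it tends to $1$ in probability by (2), because $\eta_0=o(\nu)$. As $l_0$ is arbitrary, (5) gives
$$T+\nu-1=(1+o_P(1))\,t\nu^2/T+o_P(1).$$

Let $\mu$ put mass $1/\nu$ at $d\lambda/\nu^2$ for each eigenvalue $\lambda$ of $M$. We have shown that, for every $t>0$, in probability,
$$\int\frac{t}{t+s}\,d\mu(s)=\frac T\nu\ \to\ \frac{\sqrt{1+4t}-1}2=\int_{1/4}^\infty\frac t{t+s}\,\frac{\sqrt{4s-1}}{2\pi s}\,ds .$$
Apply the continuity theorem for Stieltjes transforms to the finite measures $(1+s)^{-1}\mu$. It shows that $\mu$ charges any given neighbourhood of $1/4$ with probability tending to one. □

### 2.5 Proof of the main results

*Proof of Theorem 3.* Passing to subsequences, we may assume that $k/d\to\gamma$, and that $\nu$ is constant or tends to infinity. If $\gamma<1$, Lemma 2 gives every claim. Suppose therefore that $\gamma=1$.

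Fix a large $L$, and put $n=L\nu$ and $m=m_n$. Write $o_L$ for a random quantity that tends to zero in probability when first $d\to\infty$ and then $L\to\infty$. By (3), the event $\mathcal D_n^c$ is negligible in this limit.

On $\mathcal D_n$, Lemma 4 describes $B_n$ if $\nu$ is constant. If $\nu\to\infty$, Lemma 2 applies to $B_n$ conditionally on the removed columns, with ratio $L/(L+1)$. Indeed, that lemma holds along arbitrary sequences of instances, and so is uniform in the subspace and the unit vector.

*Rank.* In both cases $M_n$ is invertible with conditional probability tending to one. Since $\ker M\subseteq V_n$, invertibility of $M_n$ implies that of $M$. Letting $L\to\infty$ proves the rank claim.

*Part (i).* Take $U=u$ and $\zeta=2/(\nu k)$. By Lemma 3(b) and the rank claim, the failure of $\mathcal E$ in Lemma 6 is negligible. Put $v=P_nu/\|P_nu\|$. By Lemma 3(b) again,
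$$\nu dX_k=\nu\,u^TM^{-1}u,\qquad \nu dX_n=\frac{dp_n}m\,\nu\,v^TN_nv=(1+o_L)\,\nu\,v^TN_nv .$$

If $\nu$ is constant, use Lemma 4 with $v$ as the first basis vector. Together with Theorem 2, it gives $\nu\,v^TN_nv\to\nu/\chi_\nu^2$ in distribution. If $\nu\to\infty$, Lemma 2 gives the limit $1$. Neither limit depends on $L$. Since $\nu d\zeta\to2$, Lemma 6 yields
$$\nu\,u^TM^{-1}u=\nu\,v^TN_nv+o_L,$$
which proves (i).

*Part (ii), $\nu\to\infty$.* Let $U$ be a unit eigenvector for $\lambda_{\min}(M)$, chosen as a function of $M$, and take $\zeta=\nu^{-2}$. The inequalities defining $\mathcal E$ hold because $m_i\ge\nu$. We have $X_k=\Gamma^2/d$, and Lemma 2 gives
$$X_n\le\frac{\|N_n\|}m=\frac{1+o_P(1)}{m(\sqrt m-\sqrt n)^2}\le\frac{4+o_P(1)}{\nu^2}.$$
By Lemma 6, $\Gamma^2\le(4+o_P(1))\,d/\nu^2$. Lemma 7 gives the reverse inequality. Finally, $(\sqrt d-\sqrt k)^2\sim\nu^2/(4d)$.

*Part (ii), $\nu$ constant.* Take $U=I$ and $\zeta=1$. By Lemma 6, the inequality $\operatorname{tr}X_k\le2\operatorname{tr}X_n+1$ holds with probability as close to one as we wish, once $L$ and then $d$ are large. For fixed $L$, the law of $\operatorname{tr}X_n$ given $\mathcal D_n$ converges by Lemma 4. Hence $\operatorname{tr}X_k$ is bounded in probability. Lemma 6 now gives
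$$\Gamma^2/d=\|X_k\|=\|X_n\|+o_L .$$

By Lemma 4, the law of $\|X_n\|$ given $\mathcal D_n$ tends to a law $\mu_L$ that depends only on $L$ and $\nu$. The last display shows that $(\mu_L)$ is Cauchy in the Lévy–Prokhorov metric, and that the law of $\Gamma^2/d$ converges to its limit.

In particular, this limit is the one for Gaussian $R$. For a $d\times d$ standard Gaussian matrix, Edelman [7] proved that $\Pr(d\,s_{\min}^2\ge s)\to e^{-s/2-\sqrt s}$. Taking $s=t^{-2}$ gives the stated formula. □

*Proof of Corollary 1.* If (i) failed, there would be counterexamples with $d\to\infty$ and with $\nu$ constant or tending to infinity.

For constant $\nu$, the two probabilities tend to $\Pr(\chi^2_\nu\ge\chi^2_{\nu,\epsilon}/(1\pm\delta)^2)$. These lie strictly above and strictly below $1-\epsilon$, respectively. For $\nu\to\infty$ we have $\chi^2_{\nu,\epsilon}/\nu\to1$, so the probabilities tend to $1$ and $0$. Either case is a contradiction.

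Part (ii) follows in the same way from Theorem 3(ii). □

## 3 Related Work

The radius bounds of Wang et al. [22], Sanyang and Kabán [15], and Cartis and Otemissov [4] assume a Gaussian matrix. So do the constrained and multiple-embedding analyses of Cartis, Massart and Otemissov [2, 3].

The closest mathematical precedent is the work of Tao and Vu [18]. They proved universality of the smallest singular value for square and nearly square matrices with independent entries. They assume a sufficiently high finite moment and obtain a polynomial rate. In our setting, their model corresponds to a coordinate subspace $\Upsilon$.

The strategy of sampling the inverse, projecting to a small matrix and applying a central limit theorem is theirs. Here the reduction proceeds one column at a time, through Lemmas 3, 5 and 6. This allows arbitrary subspaces and optimisers, dependent coordinates, and every value of $d-d_i$. For coordinate subspaces, Theorem 3(ii) gives their limit law with no moment beyond the second.

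Several other results concern the smallest singular value. For square matrices with i.i.d. entries of finite variance, its order was determined by Rebrova and Tikhomirov [13] and Tatarko [20]. Rudelson and Vershynin [14] bounded it, up to constants, for subgaussian entries and all aspect ratios. Adamczak et al. [1] gave bounds for square matrices with log-concave columns. When the aspect ratio stays away from one, its limit was found by Tikhomirov [21] under finite variance, and by Chafaï and Tikhomirov [5] for dependent coordinates.

Oymak and Tropp [11] proved universality of phase transitions in dimension reduction. Dereziński et al. [6] studied the inverse of a sketched Gram matrix when the sketch size exceeds a constant multiple of the subspace dimension. These results do not give the limit laws at bounded $d-d_i$.

Two further devices are borrowed. The conditioning argument for (1) comes from Tao and Vu [19]. The repeated use of the Poincaré inequality on polynomials with centred derivatives, in Lemma 4, follows Kothari and Steinhardt [10].

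## 4 Examples

Condition (L) covers random signs, uniform entries, and Student entries with more than two degrees of freedom, each scaled to variance one. It also covers columns drawn uniformly from any isotropic convex body.

For all of these, take $\epsilon=0.05$ and $d=d_i+4$. Since $\chi_{5,0.05}^2\approx1.145$, Corollary 1 shows that a search ball of radius $\|x^*\|$ succeeds with probability at least $0.95$ once $d$ is large. Theorem 1 certifies that radius only for Gaussian matrices, and only with about $6.9\sqrt{d_i}$ additional dimensions.

Some restrictions are necessary. With sign entries and $\Upsilon=\operatorname{span}(e_1+e_2)$, we have $B=0$ with probability $2^{-d}$, so the chi-squared law cannot be exact at finite $d$. Isotropy alone is also insufficient. If the columns are uniform on $\{\pm\sqrt D\,e_a\}_{a\le D}$ and $\Upsilon=\operatorname{span}(e_1)$, then $B=0$ with probability at least $1-d/D$.

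## 5 Conclusions and Future Work

As $d\to\infty$, embeddings with standardised i.i.d. entries or i.i.d. isotropic log-concave columns need the same worst-case search radius as Gaussian embeddings, for every $d\ge d_i$. Under (L), the same is true for each fixed optimiser.

Two questions remain. We have given no rate of convergence, so $d_0$ in Corollary 1 is not explicit. We also do not know whether the logarithmic moment can be removed from Theorem 3(i) when $d_i/d\to1$. It enters only through Lemma 3(b).
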